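# Minimax Sequential Enrollment for Target-Population Treatment Effects under Heterogeneous Privacy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A multisite trial can fix its site sample sizes, draw them at random, or revise them as private summaries arrive. Under site-specific zero-concentrated differential privacy (zCDP), the existing minimax characterization for a target-population average treatment effect (ATE) covers only the first option. We characterize the minimax mean squared error over all three. The criterion is the Bayesian c-optimal value at a least favorable prior covariance. It matches the risk of fully sequential protocols within constants that depend only on the leverage bound already assumed for fixed designs. If that bound is weakened to an $L_1$–$L_2$ moment comparison, the gap is at most logarithmic in the dimension $d$. The upper bound needs only a lottery over allocations and one Gaussian release per site. The best fixed design can be worse by a factor of order $\sqrt d$, and this order is sharp.

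## 1 Introduction

A trial that informs decisions for a target population must divide its budget among sites that see different patients and charge different costs. When each site also protects its participants, the value of a recruit depends on how many others are enrolled there. Information grows quadratically with enrollment until sampling noise overtakes privacy noise.

Anonymous (2027, Theorem 2) turned this observation into a minimax theorem. For any allocation fixed in advance, a regularized c-optimal criterion determines the best ATE risk within constants. That theorem allows adaptive communication, but the paper leaves adaptive enrollment open. As an **example**, a hospital network might run small pilots, read the private summaries, and spend the remaining budget where uncertainty is greatest. Fixed-design theory gives no lower bound for this trial.

Two difficulties arise. First, the fixed-design criterion is no longer the right benchmark, since an omitted site causes systematic bias only if it is always omitted. Second, the van Trees inequality averages information over transcripts. Privacy-limited information is convex in enrollment, so this average can far exceed what any affordable allocation supplies. We therefore ask:

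> *What is the smallest target-population ATE error when recruitment may depend on everything released so far, and how much adaptivity is needed to attain it?*

Our **contributions** are the following. (1) We extend the minimax characterization from fixed allocations to all sequential enrollment rules (Theorem 2). Its constants involve neither a positivity margin nor an upper bound on the privacy parameters. (2) We prove the lower bound by converting the posterior information of each individual transcript into an affordable allocation (Theorem 1). (3) We show that a lottery drawn before recruitment is near-optimal, and that its largest advantage over fixed designs has order $\sqrt d$ (Theorem 3).

## 2 Related work

**Privacy-aware design and multisite estimation.** The closest work is Anonymous (2027), from which we take the model, the information coefficient $\alpha_s$, and the scalar Gaussian release. Its lower bound rests on Cai & Li (2026), who bound the Fisher information of fully interactive zCDP transcripts at fixed sample sizes. Our score bound for a single participant is a version of their contraction idea, conditioned on enrollment. Koga et al. (2024) and Ng et al. (2026) take site sizes as given, and Chen et al. (2025) optimize fixed sizes for specified mechanisms.

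**Randomized and adaptive design.** Randomization as a minimax mixed strategy is classical (Wu, 1981; Kallus, 2018; Waite & Woods, 2022), as is Bayesian c-optimality (Chaloner, 1984). Adaptivity is known to help little with Gaussian priors and linear Gaussian observations (Plaskota, 1996). That argument uses a posterior covariance that does not depend on the observed values, which fails for general private messages.

**Tools.** We apply the Cramér–Rao inequality to the posterior before averaging, as in Bacharach et al. (2019). Our conversion to an allocation uses leverage-score sampling (Spielman & Srivastava, 2011), with a square-root cost reminiscent of Lewis weights (Cohen & Peng, 2015). The averaging and rounding arguments are instances of Maurey's empirical method.

## 3 Problem setup

**Causal model and target population.** There are $S$ sites, with costs $c_s>0$ per participant and a total budget $B>0$. At site $s$, records $Z=(X,A,Y)$ are independent, with $X\sim Q_s$, $A\mid X\sim\mathrm{Bernoulli}(1/2)$, and
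$$Y\mid X,A\sim\mathrm{Bernoulli}\Big(\frac{1+(2A-1)X^\top\theta}{2}\Big).$$
Put $H_s=\mathbb E_{Q_s}XX^\top\ne0$. We choose coordinates so that the ranges of the $H_s$ span $\mathbb R^d$. The target ATE is $w^\top\theta$ for a known $w\in\mathbb R^d\setminus\{0\}$, and $\theta\in\Theta(r)=\{\|\theta\|\le r\}$. We assume only that the response probabilities are valid on this ball, which gives $r\|X\|\le1$ almost surely.

With $D=(2A-1)(2Y-1)$, the record law $P_{s,\theta}$ has density $1+DX^\top\theta$ relative to $P_{s,0}$, and $\mathbb E_\theta[D\mid X]=X^\top\theta$.

Let $\gamma\ge1$ be the smallest number such that $(v^\top H_sv)^{1/2}\le\gamma\,\mathbb E_{Q_s}|X^\top v|$ for all $s$ and $v$. Define
$$k=\max_s\operatorname{rank}H_s,\qquad \Lambda=\min\{k,\log(ed)\}.$$
Anonymous (2027) assumes the leverage bound $\|H_s^{\dagger/2}X\|\le L$. It gives $k\le L^2$ and $|X^\top v|\le L(v^\top H_sv)^{1/2}$, so
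$$\gamma\le L,\qquad\Lambda\le L^2.\tag{1}$$
Bounding $\gamma$ is much weaker. By Hölder's inequality, scaled Rademacher covariates have $\gamma^2\le3$, whereas $L^2=d$.

**Sequential enrollment and privacy.** Site $s$ has an independent private random seed and a queue of $\lfloor B/c_s\rfloor$ records $Z_{s1},Z_{s2},\dots$. At each step the coordinator uses the public history and fresh randomness to enroll the next participant at some site, request a message, or stop. A message is a measurable function of the history, the site's seed, and its enrolled records. Records may be reused. All spaces are standard Borel, and on every input the protocol stops almost surely. The transcript $G$ lists all decisions and messages. The final counts must satisfy $\sum_sc_sN_s\le B$.

Let $\mathcal E_{si}=\{N_s\ge i\}$. If record arrays $z,z'$ differ only in position $(s,i)$, this event has the same probability under both, because a record is not read before enrollment. When that probability is positive, we require the Rényi bounds
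$$\mathrm D_\beta\big(\mathbb P_z(G\in\cdot\mid\mathcal E_{si})\,\big\|\,\mathbb P_{z'}(G\in\cdot\mid\mathcal E_{si})\big)\le\beta\rho_s\qquad\text{for all }\beta>1,\tag{2}$$
where $\rho_s>0$. Thus every participant has $\rho_s$-zCDP (Bun & Steinke, 2016) given that they take part. The conditioning prevents a protocol from claiming privacy credit for the chance that someone is never recruited. For fixed enrollment, (2) is exactly the constraint in Anonymous (2027).

**Feasible designs.** Let $\mathcal D^{\rm cont}=\{n\in\mathbb R_+^S:\sum_sc_sn_s\le B\}$, and let $\mathcal D^{\rm int}$ be its integer points. We write $\mathfrak R^{\rm seq}$ for the infimum of
$$\sup_{\theta\in\Theta(r)}\mathbb E_\theta(\widehat\tau(G)-w^\top\theta)^2$$
over all protocols and estimators. Restricting to *lotteries*, which draw $N$ before any record is read, defines $\mathfrak R^{\rm lot}$. Restricting to one deterministic $N$ defines $R_N^\star$. The objective in Anonymous (2027) is $\mathfrak R^{\rm fix}=\min_{N\in\mathcal D^{\rm int}}R_N^\star$. Clearly $\mathfrak R^{\rm seq}\le\mathfrak R^{\rm lot}\le\mathfrak R^{\rm fix}$.

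Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 4 Statistical characterization

### 4.1 Private information

Set $\kappa_s=e^{2\rho_s}-1$, $\alpha_s(x)=\min\{x,\kappa_sx^2\}$, and $M_n=\sum_s\alpha_s(n_s)H_s$. Each $\alpha_s$ is nondecreasing, and for $0\le t\le1$,
$$\alpha_s(x)\le x,\qquad t^2\alpha_s(x)\le\alpha_s(tx)\le t\alpha_s(x),\qquad\alpha_s(x+y)\ge\alpha_s(x)+\alpha_s(y).\tag{3}$$

A *plan* is an allocation $n$ together with vectors $a_s\in\operatorname{range}H_s$, where $a_s=0$ if $n_s=0$. Site $s$ is responsible for estimating $a_s^\top\theta$. With $\|a\|_s^2=a^\top H_s^\dagger a$ and $0/0=0$, the plan has variance cost and residual
$$V=\sum_s\frac{\|a_s\|_s^2}{\alpha_s(n_s)},\qquad b=w-\sum_sa_s.$$
For $\Sigma\succeq0$ define $\psi(n,\Sigma;w)=\min_a\{V+b^\top\Sigma b\}$. We usually omit the last argument.

For positive semidefinite $F_j$ with invertible sum, the standard minimum-energy identity reads
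$$x^\top\Big(\sum_jF_j\Big)^{-1}x=\min\Big\{\sum_jx_j^\top F_j^\dagger x_j:\ \sum_jx_j=x,\ x_j\in\operatorname{range}F_j\Big\}.\tag{4}$$
Hence $\psi(n,\Sigma)=w^\top(M_n+\Sigma^{-1})^{-1}w$ when $\Sigma\succ0$. The criterion of Anonymous (2027) is $\psi(n,r^2I)$.

**Theorem 1 (Sequential information bound).** *Let $\Sigma\succ0$ with $\operatorname{tr}\Sigma\le r^2$. There is a prior on $\Theta(r/2)$ under which every sequential protocol satisfying (2), and every estimator, obey*
$$\mathbb E(\widehat\tau(G)-w^\top\theta)^2\ \ge\ \frac1{C\Lambda}\min_{n\in\mathcal D^{\rm cont}}\psi(n,\Sigma).$$

The posterior Fisher information is a sum of site terms. On a given transcript, a site's term may greatly exceed $\alpha_s(N_s)H_s$. We show that such an excess typically has low leverage in the total. Low-leverage terms can be subsampled, and concentrating the budget on the retained sites pays for the excess because information grows quadratically. Appendix B gives the proof.

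### 4.2 Minimax target-ATE risk

Let $\mathcal C=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le r^2\}$, and define
$$\Psi^{\rm lot}=\sup_{\Sigma\in\mathcal C}\ \min_{N\in\mathcal D^{\rm int}}\psi(N,\Sigma),\qquad\Psi^{\rm fix}=\min_{N\in\mathcal D^{\rm int}}\psi(N,r^2I).$$
In $\Psi^{\rm fix}$, nature aligns $\theta$ with the residual of a known plan. In $\Psi^{\rm lot}$, nature must first commit to a second-moment matrix.

**Theorem 2 (Minimax characterization over all enrollment rules).** *For every instance,*
$$\frac{\Psi^{\rm lot}}{C\Lambda}\ \le\ \mathfrak R^{\rm seq}\ \le\ \mathfrak R^{\rm lot}\ \le\ 7\gamma^2\,\Psi^{\rm lot}.\tag{5}$$
*For every fixed $N\in\mathcal D^{\rm int}$,*
$$\frac{\psi(N,r^2I)}{4\pi^2}\le R_N^\star\le7\gamma^2\,\psi(N,r^2I).\tag{6}$$
*In particular, under a leverage bound, $\mathfrak R^{\rm seq}\asymp\mathfrak R^{\rm lot}\asymp\Psi^{\rm lot}$ with constants depending only on $L$.*

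Equation (5) is the main result. It holds uniformly over budgets, site counts, privacy levels, and numbers of interim looks. It shows that interim data improve on the best lottery by at most $C\gamma^2\Lambda$.

Equation (6) is a simpler refinement that recovers the earlier characterization. Its upper constant $7\gamma^2\le7L^2$ replaces $1+4L^2e^{2\bar\rho}$, where $\bar\rho=\max_s\rho_s$. Its lower bound is the earlier one at half the radius. Appendix C.3 proves both displays.

## 5 Design and estimation

### 5.1 Choosing the design

For a finitely supported distribution $\nu$ on plans with allocations in $\mathcal D^{\rm int}$, put
$$\Phi(\nu)=\mathbb E_\nu V+r^2\lambda_{\max}(\mathbb E_\nu bb^\top).$$

**Proposition 1 (Lottery form).** *We have $\Psi^{\rm lot}=\inf_\nu\Phi(\nu)$. Lotteries on at most $d(d+1)/2+2$ plans suffice.*

The next result passes from continuous to integer allocations. Its loss is an absolute constant, whereas the rounding bounds of Anonymous (2027) depend on the allocation.

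**Proposition 2 (Integer sample allocation).** *If $0\preceq\Sigma\preceq r^2I$, then*
$$\min_{N\in\mathcal D^{\rm int}}\psi(N,\Sigma)\le40\min_{n\in\mathcal D^{\rm cont}}\psi(n,\Sigma).$$

**Theorem 3 (The price of fixed enrollment).**

*(a) For every instance, $\Psi^{\rm lot}\le\Psi^{\rm fix}\le160\sqrt d\,\Psi^{\rm lot}$. Consequently $\mathfrak R^{\rm fix}\le C\gamma^2\Lambda\sqrt d\,\mathfrak R^{\rm seq}$.*

*(b) If every $\kappa_s\ge1$, then $\Psi^{\rm fix}\le40\,\Psi^{\rm lot}$.*

*(c) Let $d$ be a perfect square. Take $S=d$, let $Q_s$ be the point mass at the coordinate vector $e_s$, and set $w=\mathbf 1/d$, $r=1/2$, $c_s=1$, $B=d^2$, and $\kappa_s=d^{-2}$. Then $L=\gamma=\Lambda=1$ and, with absolute constants,*
$$\mathfrak R^{\rm fix}\asymp d^{-1},\qquad\mathfrak R^{\rm seq}\asymp\mathfrak R^{\rm lot}\asymp d^{-3/2}.$$

Part (b) shows that the gap is caused by privacy. In part (c), the target is the average of $d$ hospital populations, and it is rate-optimal to enroll at $\sqrt d$ hospitals chosen at random.

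This instance also shows why information cannot be averaged before it is inverted. Spending the whole budget at one uniformly chosen site gives $\mathbb EM_N=dI$. A van Trees bound based on this matrix is only of order $w^\top(\mathbb EM_N)^{-1}w=d^{-2}$.

### 5.2 Private estimation after allocation

Draw a plan $(N,a)$ from $\nu$ and publish it. For all $v$,
$$|a_s^\top v|\le\|a_s\|_s(v^\top H_sv)^{1/2}\le\gamma\|a_s\|_s\,\mathbb E_{Q_s}|X^\top v|.$$
The Hahn–Banach theorem in $L_1(Q_s)$ therefore gives a measurable $g_s$ with $\mathbb E_{Q_s}[g_s(X)X]=a_s$ and $|g_s|\le\gamma\|a_s\|_s$ everywhere. Each site with $a_s\ne0$ releases, with independent noise,
$$\frac1{N_s}\sum_{i\le N_s}D_{si}\,g_s(X_{si})+\mathcal N\Big(0,\frac{2\gamma^2\|a_s\|_s^2}{\rho_sN_s^2}\Big).\tag{7}$$
The estimator is the sum of the releases.

This choice of $g_s$ uses $Q_s$. If only $H_s$ and $L$ are public, take $g_s(x)=a_s^\top H_s^\dagger x$ clipped at $\pm L\|a_s\|_s$, as in Anonymous (2027). The release and the upper bounds then hold with $L$ in place of $\gamma$.

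## 6 Conclusion

Under heterogeneous privacy constraints, randomizing the allocation can reduce worst-case ATE error by order $\sqrt d$. Reacting to interim data then adds at most a constant factor under bounded leverage, and at most a logarithmic factor under bounded $\gamma$.

**Limitations and future work.** We do not know whether the factor $\Lambda$ can be removed, and the absolute constant in the lower bound is large. We give no efficient algorithm for the optimal lottery. Risk is averaged over the lottery, so conditionally on the drawn allocation the fixed-design lower bound still applies. Finally, the design inputs are public, and privacy is required conditionally on enrollment.

## A Transcript identities and participant bounds

In this appendix $\theta\in\Theta(r/2)$, so $1+DX^\top\theta\ge1/2$. The score $\sigma_\theta(Z)=DX/(1+DX^\top\theta)$ has mean zero and satisfies $\sigma_\theta\sigma_\theta^\top\preceq4XX^\top$. Define
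$$m_{si}=\mathbb E_\theta[\sigma_\theta(Z_{si})\mid G],\qquad \widehat H_{si}=\mathbb E_\theta[X_{si}X_{si}^\top\mid G].$$

**Lemma 1 (Factorization).** *The density of $G$ under $\theta$ relative to its law at zero is $\prod_s\mathcal L_s(\theta)$. Here $\mathcal L_s$ is a $G$-dependent polynomial, positive on $\Theta(r/2)$, that depends on $\theta$ only through its projection onto $\operatorname{range}H_s$. Moreover,*
$$\nabla\log\mathcal L_s=\sum_{i\le N_s}m_{si},\qquad-\nabla^2\log\mathcal L_s\preceq4\sum_{i\le N_s}\widehat H_{si}.\tag{8}$$

*Proof.* Call a site's seed and enrolled records its *state*. We claim that, given any finite history, the site states and the unenrolled records are mutually independent, and the unenrolled records have their original laws.

This holds initially. A coordinator decision is conditionally independent of all these variables. An enrollment moves one record into one state. A message conditions on a function of a single state. Each operation preserves the claim. Since stopping is recorded in the history, the claim also holds given $G$.

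The transcript density is the conditional expectation at $\theta=0$ of the likelihood ratio of all records. By the claim, it is the product over $s$ of
$$\mathcal L_s(\theta)=\mathbb E_0\Big[\prod_{i\le N_s}(1+D_{si}X_{si}^\top\theta)\ \Big|\ G\Big].$$
By Bayes' formula, the conditional law of a site's records under $\theta$ is its conditional law at zero, tilted by this product. Differentiating gives the gradient in (8) and
$$-\nabla^2\log\mathcal L_s=\sum_{i\le N_s}\mathbb E_\theta[\sigma_\theta(Z_{si})\sigma_\theta(Z_{si})^\top\mid G]-\operatorname{Cov}_\theta\Big(\sum_{i\le N_s}\sigma_\theta(Z_{si})\ \Big|\ G\Big).$$
Dropping the covariance completes the proof. □

**Lemma 2 (One participant).** *Let $\chi_{si}$ be the least number with $\widehat H_{si}\preceq\chi_{si}H_s$. Then*
$$\mathbb E_\theta[\mathbf 1_{\mathcal E_{si}}\|m_{si}\|_s^2]\le4\kappa_s\mathbb P_\theta(\mathcal E_{si}).$$
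*If $\rho_s\le1/\Lambda$, then also $\mathbb E_\theta[\mathbf 1_{\mathcal E_{si}}\chi_{si}]\le e^2\,\mathbb P_\theta(\mathcal E_{si})$.*

*Proof.* We may assume that $\mathcal E_{si}$ has positive probability, and we condition on it. The record $Z_{si}$ still has law $P=P_{s,\theta}$ and is independent of the other records. Let $\phi(z,G)$ be a jointly measurable density of the law of $G$ given $Z_{si}=z$, relative to the law of $G$.

These two laws are mixtures, with common weights, of pairs covered by (2). The mixing is over the other records and a replacement $z'\sim P$. Joint convexity of $(\mu,\mu')\mapsto\int(d\mu/d\mu')^\beta d\mu'$ shows that the density exists and that
$$\mathbb E[\phi(z,G)^\beta\mid\mathcal E_{si}]\le e^{\beta(\beta-1)\rho_s},\qquad\mathbb E[\phi(z,G)\mid\mathcal E_{si}]=1.\tag{9}$$

Given $G$, the record has law $\phi(z,G)P(dz)$. Thus $m_{si}=\int\sigma_\theta(\phi-1)\,dP$. For $v^\top H_sv=1$, Cauchy–Schwarz gives $(v^\top m_{si})^2\le4\int(\phi-1)^2dP$. Maximizing over $v$ and using (9) with $\beta=2$ proves the first bound.

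For the same $v$, the measure $(v^\top x)^2P(dz)$ is a probability measure, and $(v^\top x)^2\le\|x\|_s^2$. Jensen's inequality therefore gives
$$\chi_{si}^\beta\le\int\|x\|_s^2\,\phi^\beta\,dP.$$
Since $\int\|x\|_s^2dP\le k$, (9) yields $\mathbb E[\chi_{si}\mid\mathcal E_{si}]\le k^{1/\beta}e^{(\beta-1)\rho_s}$. Take $\beta=1+\Lambda$ and use $\log k\le\Lambda$. □

Sites with weaker privacy are handled jointly.

**Lemma 3 (Sequentially enrolled covariates).** *Fix a set $\mathcal T$ of sites and $\Sigma\succ0$ with $\operatorname{tr}\Sigma\le r^2$. There is a statistic $\zeta\ge0$ of the records and transcript such that $\mathbb E_\theta\zeta\le1$ and*
$$\sum_{s\in\mathcal T}\sum_{i\le N_s}X_{si}X_{si}^\top\preceq2\sum_{s\in\mathcal T}N_sH_s+(1+\zeta)\Sigma^{-1}.$$

*Proof.* Let
$$F=r^2\Big[\sum_{s\in\mathcal T}\sum_{i\le N_s}(X_{si}X_{si}^\top-2H_s)-\Sigma^{-1}\Big],\qquad\zeta=\operatorname{tr}e^F.$$
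Then $F\preceq\zeta I\preceq\zeta r^2\Sigma^{-1}$, which is the matrix inequality.

For the expectation we use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric $F_0$ and a bounded random symmetric $W$,
$$\mathbb E\operatorname{tr}e^{F_0+W}\le\operatorname{tr}e^{F_0+\log\mathbb Ee^W}.$$
Given the history and all earlier enrolled records, a new covariate at site $s$ has law $Q_s$. The matrix $W=r^2XX^\top$ satisfies $0\preceq W\preceq I$, so $\log\mathbb Ee^W\preceq\mathbb Ee^W-I\preceq2r^2H_s$.

By monotonicity of the trace exponential, the running value of $\operatorname{tr}e^F$ is a nonnegative supermartingale. Because $e^{-x}\le1/x$, it starts at $\operatorname{tr}e^{-r^2\Sigma^{-1}}\le\operatorname{tr}\Sigma/r^2\le1$. Fatou's lemma finishes the proof. □

## B Proof of the sequential information bound

Fix $\Sigma$ as in Theorem 1. For $x\in\mathbb R^d$ write $f(x)=\min_{n\in\mathcal D^{\rm cont}}\psi(n,\Sigma;x)$.

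### B.1 From an information matrix to an allocation

**Lemma 4 (Sparsification).** *Let $K=\lambda_0\Sigma^{-1}+\sum_j\Gamma_j$ be a finite sum with $\lambda_0>0$. Suppose that block $j$ belongs to a site $s(j)$ and that, for some $\xi_j,\ell_j>0$,*
$$0\preceq\Gamma_j\preceq\xi_jH_{s(j)},\qquad\Gamma_j\preceq\ell_jK.$$
*Put*
$$\Delta_1=\frac1B\sum_jc_{s(j)}\xi_j,\qquad\Delta_2=\frac1B\sum_jc_{s(j)}\sqrt{\frac{\xi_j\ell_j}{\kappa_{s(j)}}},\qquad t=\lambda_0+8\Delta_1+(64\Delta_2)^2.$$
*Then $f(x)\le128\,t\,x^\top K^{-1}x$ for all $x$.*

*Proof.* The function $f$ is homogeneous of degree two, and $f(x)\le x^\top\Sigma x$. Hence $\Omega=\sup\{f(x):x^\top K^{-1}x=1\}$ is finite. By (3), the average of two feasible allocations retains a quarter of the matrix $M_n$ of each. Therefore
$$f(x_1+x_2)\le8f(x_1)+8f(x_2).\tag{10}$$

Fix $x$ with $x^\top K^{-1}x=1$. Put
$$v=K^{-1}x,\qquad a_0=\lambda_0\Sigma^{-1}v,\qquad a_j=\Gamma_jv,\qquad\varepsilon_j=v^\top\Gamma_jv.$$
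Then $x=a_0+\sum_ja_j$ and $\lambda_0v^\top\Sigma^{-1}v+\sum_j\varepsilon_j=1$. With the hypotheses on $\Gamma_j$, this gives
$$a_0^\top\Sigma a_0\le\lambda_0,\qquad\|a_j\|_{s(j)}^2\le\xi_j\varepsilon_j,\qquad a_j^\top K^{-1}a_j\le\ell_j\varepsilon_j.$$

Draw independent $\delta_j\sim\mathrm{Bernoulli}(p_j)$ with $p_j=\min\{1,64\ell_j\}$. Set $y_j=\xi_j/(tp_j)$ and
$$n_s=\sum_{j:s(j)=s}\delta_j\big(y_j+\sqrt{y_j/\kappa_s}\big),\qquad x_1=a_0+\sum_j\frac{\delta_j}{p_j}a_j,\qquad x_2=x-x_1.$$
We bound three expectations.

*Cost.* We have $\mathbb E\sum_sc_sn_s\le B(\Delta_1/t+8\Delta_2/\sqrt t)\le B/4$.

*Criterion.* Superadditivity in (3) gives $M_n\succeq\sum_j\delta_jy_jH_{s(j)}$. By (4),
$$\mathbb E\,\psi(n,\Sigma;x_1)\le\lambda_0+\sum_j\frac{\xi_j\varepsilon_j}{p_jy_j}\le\lambda_0+t\le2t.$$

*Residual.* By independence, $\mathbb E\,x_2^\top K^{-1}x_2\le\sum_j(p_j^{-1}-1)\ell_j\varepsilon_j\le1/64$.

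By Markov's inequality and a union bound, some outcome has all three quantities at most four times these bounds. For that outcome $n$ is feasible, $f(x_1)\le8t$, and $f(x_2)\le\Omega/16$. Now (10) gives $f(x)\le64t+\Omega/2$. Taking the supremum over $x$ yields $\Omega\le128t$. □

### B.2 Proof of Theorem 1

**Prior.** Let $u(\theta)=1-4\|\theta\|^2/r^2$, and take the prior density
$$q_0(\theta)\propto u(\theta)_+^3\exp(-4\theta^\top\Sigma^{-1}\theta).$$
Where $u>0$, differentiation and $r^{-2}I\preceq\Sigma^{-1}$ give
$$-\nabla^2\log q_0=8\Sigma^{-1}+\frac{24I}{r^2u}+\frac{192\,\theta\theta^\top}{r^4u^2}\preceq(8+48u^{-2})\Sigma^{-1}.\tag{11}$$
Let $\mathbb E'$ denote expectation under $\mathcal N(0,\Sigma/8)$. Then $\mathbb E'u_+\ge\mathbb E'u\ge1/2$, so by Jensen's inequality
$$\mathbb E_{q_0}u^{-2}=\frac{\mathbb E'u_+}{\mathbb E'u_+^3}\le4.\tag{12}$$
From now on, expectations include $\theta\sim q_0$.

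**Posterior information.** By Lemma 1, the posterior is $q\propto q_0\prod_s\mathcal L_s$. It equals $u_+^3$ times a function that is smooth and positive on the closed ball $\Theta(r/2)$. Thus $q$ and $\nabla q$ vanish on the boundary, and
$$J=\mathbb E[\nabla\log q\,\nabla\log q^\top\mid G]$$
is finite. Integration by parts gives $\mathbb E[h\nabla\log q\mid G]=-\mathbb E[\nabla h\mid G]$ for every $h$ smooth on the closed ball. Linear $h$ show that $J\succ0$. The choice $h=\widehat\tau(G)-w^\top\theta$ and Cauchy–Schwarz give
$$\mathbb E[(\widehat\tau-w^\top\theta)^2\mid G]\ge w^\top J^{-1}w.\tag{13}$$

Put $\Xi_s=\mathbb E[-\nabla^2\log\mathcal L_s\mid G]$. This matrix is symmetric with range in $\operatorname{range}H_s$, and it may be indefinite. Since $\int\nabla^2q=0$,
$$J=\mathbb E[-\nabla^2\log q_0\mid G]+\sum_s\Xi_s.\tag{14}$$
Integration by parts also gives $\Xi_s=\mathbb E[\nabla\log\mathcal L_s\,\nabla\log q^\top\mid G]$. A Schur complement in the conditional second-moment matrix of $(\nabla\log\mathcal L_s,\nabla\log q)$ then shows
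$$\Xi_sJ^{-1}\Xi_s\preceq\mathbb E[\nabla\log\mathcal L_s\,\nabla\log\mathcal L_s^\top\mid G].$$
Hence
$$\operatorname{tr}(H_s^\dagger\Xi_sJ^{-1}\Xi_s)\le\lambda_s^2,\qquad\lambda_s:=\mathbb E\big[\|\nabla\log\mathcal L_s\|_s^2\mid G\big]^{1/2}.\tag{15}$$

**Charging information to enrollment.** Let $\mathcal P=\{s:\rho_s\le1/\Lambda\}$, and let $\mathcal T$ be its complement. Combining (8), (11), (14), and Lemma 3 gives
$$J\preceq\lambda_0\Sigma^{-1}+8\sum_{s\in\mathcal T}N_sH_s+\sum_{s\in\mathcal P}\Xi_s,\qquad\lambda_0=\mathbb E[12+48u^{-2}+4\zeta\mid G].\tag{16}$$
By (12) and Lemma 3, $\mathbb E\lambda_0\le208$.

For $s\in\mathcal P$, (8) gives $\Xi_s\preceq\bar\xi_sH_s$ with $\bar\xi_s=4\sum_{i\le N_s}\mathbb E[\chi_{si}\mid G]$. Lemma 2 shows that $\mathbb E\bar\xi_s\le4e^2\,\mathbb EN_s$. Minkowski's inequality, Cauchy–Schwarz, and Lemma 2 give
$$\mathbb E\lambda_s\le\sum_i\mathbb E\Big[\mathbf 1_{\mathcal E_{si}}\,\mathbb E\big[\|m_{si}\|_s^2\mid G\big]^{1/2}\Big]\le\sum_i2\sqrt{\kappa_s}\,\mathbb P(\mathcal E_{si})=2\sqrt{\kappa_s}\,\mathbb EN_s.$$
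Define
$$U_1=\frac1B\sum_{s\in\mathcal P}c_s\bar\xi_s,\qquad U_2=\frac1B\sum_{s\in\mathcal P}\frac{c_s\lambda_s}{\sqrt{\kappa_s}},\qquad U=\lambda_0+U_1+U_2.$$
The budget constraint yields
$$U\ge1,\qquad\mathbb EU\le208+4e^2+2<240.\tag{17}$$

**Blocks.** We now fix $G$. For $s\in\mathcal P$, diagonalize simultaneously:
$$H_s=\sum_lh_lh_l^\top,\qquad\Xi_s=\sum_l\mu_lh_lh_l^\top,$$
where the $h_l$ are an orthonormal basis of $\operatorname{range}H_s$ for $\|\cdot\|_s$. For each integer power of two $\xi_j$ such that $(\xi_j/2,\xi_j]$ contains some $\mu_l$, form the block
$$\Gamma_j=\sum_{l:\,\xi_j/2<\mu_l\le\xi_j}\mu_lh_lh_l^\top\preceq\xi_jH_s.$$
For $s\in\mathcal T$ with $N_s\ge1$, form the single block $\Gamma_j=8N_sH_s$, with $\xi_j=8N_s$. Only nonpositive eigenvalues have been omitted, so (16) gives
$$K_0:=\lambda_0\Sigma^{-1}+\sum_j\Gamma_j\succeq J.$$

For blocks at sites in $\mathcal P$, put $\ell_j^0=\operatorname{tr}(K_0^{-1}\Gamma_j)$ and $T_s=\sum_{j:s(j)=s}\ell_j^0$. Then $\Gamma_j\preceq\ell_j^0K_0$, and
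$$\sum_{s\in\mathcal P}T_s\le d,\qquad\sum_{j:s(j)=s}\xi_j\le4\bar\xi_s,\qquad\sum_{j:s(j)=s}\xi_j\ell_j^0\le2\sum_l\mu_l^2\,h_l^\top J^{-1}h_l\le2\lambda_s^2.\tag{18}$$
The middle bound is a geometric sum, and the last inequality is (15).

**Discarding blocks.** Put $\omega_s=c_s\lambda_s/(BU_2\sqrt{\kappa_s})$ for $s\in\mathcal P$. These weights sum to one. By (18), sites with $\lambda_s=0$ have no blocks and can be ignored. If $U_2=0$, there are no blocks in $\mathcal P$, and we discard nothing.

At each $s\in\mathcal P$, discard the blocks with $\xi_j>4\lambda_s^2/\omega_s$. By (18), their values $\ell_j^0$ sum to at most $\omega_s/2$. The matrix $K$ that remains of $K_0$ therefore satisfies
$$K\succeq K_0/2\succeq J/2.\tag{19}$$
We will apply Lemma 4 to $K$, with $\ell_j=2\ell_j^0$ on $\mathcal P$ and $\ell_j=1$ on $\mathcal T$. By (18), $\Delta_1\le8+4U_1$.

**Bounding $\Delta_2$.** Consider a site $s\in\mathcal P$ that has blocks. Those with $\xi_j\le\lambda_s^2/T_s$ satisfy $\sum\xi_j\le2\lambda_s^2/T_s$. By Cauchy–Schwarz, they contribute at most $\sqrt2\lambda_s$ to $\sum_j(\xi_j\ell_j^0)^{1/2}$.

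The other retained blocks correspond to distinct powers of two in $(\lambda_s^2/T_s,\,4\lambda_s^2/\omega_s]$. Their number $k_s$ obeys
$$k_s\le\min\{k,\ 3+\log_2(1+T_s/\omega_s)\}.$$
By (18) and Cauchy–Schwarz, they contribute at most $\sqrt{2k_s}\,\lambda_s$. The site total is thus at most $2\lambda_s\sqrt{1+k_s}$.

Set $k_s=0$ at sites without blocks. Jensen's inequality and $\sum_sT_s\le d$ give
$$\sum_{s\in\mathcal P}\omega_s\sqrt{1+k_s}\le\big(1+\min\{k,\,3+\log_2(1+d)\}\big)^{1/2}\le\sqrt{5\Lambda}.$$
Hence $\mathcal P$ contributes at most $2\sqrt{10\Lambda}\,U_2$ to $\Delta_2$.

For $s\in\mathcal T$, we have $\kappa_s\ge2\rho_s>2/\Lambda$. As $N_s$ is an integer, $\sqrt{8N_s/\kappa_s}\le2\sqrt\Lambda\,N_s$. Altogether, $\Delta_2\le(2+7U_2)\sqrt\Lambda$.

**Conclusion.** Lemma 4 and (19) now give, for almost every transcript,
$$f(w)\le C\Lambda U^2\,w^\top J^{-1}w.$$
The left side is deterministic. By (13), Jensen's inequality, and (17),
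$$\mathbb E(\widehat\tau-w^\top\theta)^2\ge\frac{f(w)}{C\Lambda}\,\mathbb E[U^{-2}]\ge\frac{f(w)}{240^2\,C\Lambda}.\qquad\square$$

## C Proofs of the risk and design results

### C.1 Proposition 1

We have $\Phi(\nu)=\max_{\Sigma\in\mathcal C}\mathbb E_\nu[V+b^\top\Sigma b]$. The payoff is affine in $\Sigma$, which ranges over a compact convex set. It is also affine in $(\mathbb E_\nu V,\mathbb E_\nu bb^\top)$, which ranges over the convex hull of the pairs $(V,bb^\top)$. Sion's minimax theorem exchanges the infimum and the maximum. For fixed $\Sigma$, the infimum is $\min_N\psi(N,\Sigma)$. The support bound is Carathéodory's theorem in dimension $d(d+1)/2+1$. □

### C.2 Proposition 2

Take an optimal continuous plan $(n,a)$, with variance cost $V$ and residual $b$. Put $x_s=n_s/4$ and define a random integer plan $(N,a')$, independently across sites.

- If $x_s\ge1$ or $x_s=0$, let $N_s=\lceil x_s\rceil$ and $a_s'=a_s$.
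- If $0<x_s<1$, let $N_s\sim\mathrm{Bernoulli}(x_s)$ and $a_s'=N_sa_s/x_s$.

The expected cost is at most $B/2$, so $N$ is feasible with probability at least $1/2$.

In the second case, (3) gives $x_s\alpha_s(1)\ge\alpha_s(x_s)$. In both cases $\alpha_s(x_s)\ge\alpha_s(n_s)/16$. Hence $\mathbb EV'\le16V$.

Since $H_s\preceq r^{-2}I$, we have $a_s^\top\Sigma a_s\le r^2\|a_s\|^2\le\|a_s\|_s^2$. Independence and $\mathbb Ea_s'=a_s$ give
$$\mathbb E\,b'^\top\Sigma b'\le b^\top\Sigma b+\sum_{s:\,0<x_s<1}\frac{\|a_s\|_s^2}{x_s}\le b^\top\Sigma b+4V.$$
The expected objective is therefore at most $20(V+b^\top\Sigma b)$. Conditioning on feasibility at most doubles it. □

### C.3 Theorem 2

**Lower bounds.** For $\Sigma\in\mathcal C$, the matrix $\Sigma'=(\Sigma+r^2I/d)/2$ is positive definite and lies in $\mathcal C$. Also $\psi(N,\Sigma')\ge\psi(N,\Sigma)/2$. Theorem 1 and Proposition 2, applied to $\Sigma'$, give
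$$\mathfrak R^{\rm seq}\ge\frac1{C\Lambda}\min_{N\in\mathcal D^{\rm int}}\psi(N,\Sigma).$$
Taking the supremum over $\Sigma$ proves the lower bound in (5).

For (6), we use the lower bound of Anonymous (2027, Theorem 2). It states that if $|X^\top\theta|\le1-\eta$ on the parameter ball of radius $r$, then
$$R_N^\star\ge\frac{\psi(N,r^2I)}{\max\{[\eta(2-\eta)]^{-1},\pi^2\}}.$$
Apply it at radius $r/2$ with $\eta=1/2$, and note that $\psi(N,r^2I/4)\ge\psi(N,r^2I)/4$.

**Upper bounds.** The average in (7) has replacement sensitivity at most $\Delta=2\gamma\|a_s\|_s/N_s$, and the noise variance is $\Delta^2/(2\rho_s)$. Given the plan, the release is therefore $\rho_s$-zCDP (Bun & Steinke, 2016). The plan is independent of the records and determines $\mathcal E_{si}$, so (2) holds.

Given the plan, the release has mean $a_s^\top\theta$ and variance at most
$$\gamma^2\|a_s\|_s^2\Big(\frac1{N_s}+\frac2{\rho_sN_s^2}\Big)\le\Big(1+\frac4{\log2}\Big)\gamma^2\frac{\|a_s\|_s^2}{\alpha_s(N_s)}.$$
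Here we used $2\rho_s=\log(1+\kappa_s)\ge\min\{\kappa_s,1\}\log2$, and $\alpha_s(N_s)\le\min\{\kappa_s,1\}N_s^2$ for $N_s\ge1$. Consequently
$$\mathbb E_\theta(\widehat\tau-w^\top\theta)^2\le6.8\gamma^2\,\mathbb E_\nu V+\mathbb E_\nu(b^\top\theta)^2\le7\gamma^2\Phi(\nu).$$
Proposition 1 gives the upper bound in (5). Taking $\nu$ to be a point mass gives the one in (6). The last assertion of the theorem follows from (1). □

### C.4 Theorem 3

**Part (a).** Every $\Sigma\in\mathcal C$ satisfies $\Sigma\preceq r^2I$, so $\Psi^{\rm lot}\le\Psi^{\rm fix}$.

For the other direction, fix $\nu$ and draw $m=\lceil\sqrt d\rceil$ independent plans $(N^j,a^j)$ from it. Their average $(\bar n,\bar a)$ is a feasible continuous plan. By (3), $\alpha_s(\bar n_s)\ge m^{-2}\sum_j\alpha_s(N_s^j)$. Cauchy–Schwarz then gives
$$\frac{\|\bar a_s\|_s^2}{\alpha_s(\bar n_s)}\le\frac{\|\sum_ja_s^j\|_s^2}{\sum_j\alpha_s(N_s^j)}\le\sum_j\frac{\|a_s^j\|_s^2}{\alpha_s(N_s^j)}.$$
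So the averaged plan has expected variance cost at most $m\Phi(\nu)$. Since $r^2\mathbb E_\nu bb^\top\preceq\Phi(\nu)I$, its residual satisfies
$$r^2\mathbb E\|\bar b\|^2\le r^2\|\mathbb E_\nu b\|^2+\frac{r^2}m\mathbb E_\nu\|b\|^2\le\Big(1+\frac dm\Big)\Phi(\nu).$$
Some outcome therefore has $\psi(\bar n,r^2I)\le(m+1+d/m)\Phi(\nu)\le4\sqrt d\,\Phi(\nu)$. Propositions 1 and 2 give $\Psi^{\rm fix}\le160\sqrt d\,\Psi^{\rm lot}$. The risk comparison follows from Theorem 2.

**Part (b).** Here $\alpha_s(N)=N$ on the integers, so replacing $\alpha_s$ by the identity changes neither criterion. The proof of Proposition 2 uses only monotonicity and (3), and remains valid after this replacement. By joint convexity of $\|a\|_s^2/n$, the mean plan $(\mathbb E_\nu N,\mathbb E_\nu a)$ has objective at most $\mathbb E_\nu V+r^2\|\mathbb E_\nu b\|^2\le\Phi(\nu)$. Round it and take the infimum over $\nu$.

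**Part (c).** Every feasible allocation has at least $d/2$ sites with $N_s\le2d$, and hence with $\alpha_s(N_s)\le4$. Therefore
$$\psi(N,r^2I)=\frac1{d^2}\sum_s\frac1{\alpha_s(N_s)+4}\in\Big[\frac1{16d},\frac1{4d}\Big].$$
By (6), $\mathfrak R^{\rm fix}\asymp d^{-1}$. By part (a), $\mathfrak R^{\rm seq}\ge d^{-3/2}/C$.

For the matching upper bound, choose $m=\sqrt d$ sites uniformly without replacement. At each chosen site take $N_s=m^3$ and $a_s=e_s/m$. The cost is $m^4=B$. Each chosen site has $\alpha_s(N_s)=d$, so $V=d^{-3/2}$.

The quantity $b^\top\theta$ is the difference between the mean of all coordinates of $\theta$ and their sample mean. Hence
$$\mathbb E_\nu(b^\top\theta)^2\le\frac{\|\theta\|^2}{md}\le\frac14d^{-3/2}.$$
Thus $\Phi(\nu)\le\frac54d^{-3/2}$, and $\mathfrak R^{\rm lot}\le9d^{-3/2}$. □
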